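# Nearly Tight Lower Bounds for Planning in Almost Deterministic MDPs With Linearly-Realizable Optimal Action-Value Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study local planning with a simulator in $H$-horizon Markov decision processes (MDPs) whose optimal action-value function is linear in $d$ known features. Polynomially many queries suffice if the MDP is deterministic. Weisz, Amortila and Szepesvári proved an exponential lower bound using exponentially many random rewards. We study the cases in between, where only $m$ state-action pairs have a random outcome. For $m=O(\log d)$ we prove that $d^{\Omega(m/\log m)}$ queries are necessary, and this exponent is optimal up to a factor $O(\log^2 m)$. We also show that a $2^{\Omega(H)}$ lower bound holds with only $H^{\log H}$ random rewards and features. If the simulator reports which pairs are random, the exponent drops exponentially: $d^{O(\log m)}$ queries suffice, and we prove a matching lower bound for $\log^2 d\le m\le 2^{d^{1/4}}$. The upper bounds quoted here assume that the horizon, the inverse accuracy and the bit length of a query are polynomial in $d$.

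## 1 Introduction

Linear function approximation is meant to make the cost of planning depend on the number of features rather than on the size of the MDP. A minimal requirement on the features is that their span contain the optimal action-value function $q^\star$. Two extreme cases of this setting are well understood. In deterministic MDPs, a number of interactions polynomial in the dimension $d$ and the horizon $H$ is enough (Wen and Van Roy, 2013). In general MDPs, $2^{\Omega(\min(d,H))}$ simulator queries are necessary (Weisz, Amortila and Szepesvári, 2021).

Weisz et al. point out that their hard MDPs are random only in the rewards of the last stage. That stage, however, contains exponentially many random rewards. This leads to the following question:

> *How many random state-action pairs does it take to make planning hard?*

Let $m$ be the number of pairs whose outcome is not deterministic. The answer depends on whether the planner can recognize these pairs. A *plain* simulator returns a reward and a next state, as in Weisz et al. A *flagging* simulator also says whether the queried pair is random. When $H$, the inverse accuracy and $\log(|\mathcal S||\mathcal A|)$ are polynomial in $d$, we obtain the following bounds.

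| Simulator | Lower bound | Range of the lower bound | Upper bound ($m\ge2$) |
|---|---|---|---|
| plain | $d^{\Omega(m/\log m)}$ | $m\le\frac14\log d$ | $d^{O(m\log m)}$ |
| plain | $\exp(\Omega(2^{\sqrt{\log d}}))$ | $m=d$ | |
| flagging | $d^{\Omega(\log m)}$ | $\log^2d\le m\le2^{d^{1/4}}$ | $d^{O(\log m)}$ |

Thus the deterministic guarantee does not extend to a $\mathrm{poly}(d,H,m)$ bound. It fails even when the transitions are deterministic and known and the random pairs are listed in advance. If the random pairs are not disclosed, $d$ of them already rule out every quasi-polynomial bound.

The lower bounds keep the geometric downscaling of values used by Weisz et al. Our contribution is to replace their last stage. We show that the Bellman equations can compute an exponentially large table of values, exactly and without violating realizability, from a few random rewards. The upper bounds rest on a matching limitation, which comes from a rank-halving argument in communication complexity.

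### 1.1 Related work

The closest results are the two extremes above. Wang, Wang and Kakade (2021) adapted the exponential lower bound to online learning with a constant action gap. Weisz, Szepesvári and György (2022) proved a $2^{\Omega(\min(d^{1/4},H^{1/2}))}$ bound with polynomially many actions. We know of no earlier superpolynomial query lower bound that also restricts the number of random pairs.

Other relaxations of determinism use further assumptions. Du et al. (2019) allow transitions of low variance, and Du et al. (2020) allow random rewards, both under a gap assumption. With deterministic transitions and a constant number of actions, polynomially many queries suffice (Weisz et al., 2022), and the remaining obstacle is running time (Kane et al., 2023). We count only queries, and we assume neither a gap nor a small action set.

Several of our tools are borrowed. Lemma 3 is a variant of the construction of Weisz et al. (2021). The folding of polynomials in Section 4.4 is familiar from proximity testing (Ben-Sasson et al., 2018), and the random colorings in Section 4.5 are in the spirit of color-coding (Alon, Yuster and Zwick, 1995). Rank halving is due to Nisan and Wigderson (1995). We apply it to matrices that mostly agree with a matrix of small Barvinok rank (see Develin, Santos and Sturmfels, 2005). Our planner combines weighted halving (Littlestone, 1988) with optimistic elimination by Bellman residuals (Jiang et al., 2017).

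Sections 2 and 3 fix the notation and the problem. Section 4 proves the lower bounds, Section 5 proves the upper bounds, and Section 6 lists what remains open.

## 2 Preliminaries

We write $\log$ for the base-two logarithm, $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$.

An MDP has a finite action set $\mathcal A$ and a finite state set $\mathcal S$, partitioned into stages $\mathcal S_1,\dots,\mathcal S_{H+1}$. A *pair* is an element $z=(s,a)$ of $\mathcal S_h\times\mathcal A$ with $h\le H$. Its *outcome* $(R,S')$ is drawn from a distribution on $[0,1]\times\mathcal S_{h+1}$. The pair is *random* if this distribution is not a point mass. The optimal values are determined by
$$q^\star(z)=\mathbb E[R+v^\star(S')],\qquad v^\star(s)=\max_aq^\star(s,a),\qquad v^\star=0\text{ on }\mathcal S_{H+1}.$$
The *gap* of $a$ at $s$ is $v^\star(s)-q^\star(s,a)$. The suboptimality of a policy equals the expected sum of the gaps along its trajectory.

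In our constructions the available actions depend on the state. To recover a common action set, let every unavailable action have zero features and zero reward, and let it lead to a chain of states with no rewards. Since all values are nonnegative, this preserves the optimal values and realizability.

## 3 Planning with few random pairs

Let $\mathcal M_{H,d,m}$ be the class of $H$-horizon MDPs that have at most $m$ random pairs and come with features $\varphi(z)\in\mathbb R^d$ satisfying
$$q^\star(z)=\langle\varphi(z),\theta^\star\rangle\quad\text{for all pairs }z,\text{ for some }\theta^\star\in\mathbb R^d.$$

We use the protocol of Weisz et al. (2021). A planner knows the states, stages, actions and features, and here it also knows $m$. It is called with a state $s_{\rm in}$, queries pairs adaptively, and returns an action. A **plain simulator** answers each query with an independent outcome. A **flagging simulator** also reports whether the pair is random.

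A planner is **$\delta$-sound** if, in every MDP of the class, the policy obtained by calling it at each step is $\delta$-optimal from every state. Its **query cost** on an MDP is the largest expected number of queries in one call.

## 4 Lower bounds

Our main result concerns the plain simulator.

**Theorem 1.** *Every $\frac18$-sound planner for $\mathcal M_{H,d,m}$ that uses a plain simulator has, on some MDP in the class, query cost at least*

*(a) $\frac1{40}\,d^{\,m/(96\log m)}$, if $12\le m\le\frac14\log d$ and $H\ge m\log d$;*

*(b) $\frac1{40}\,2^{H/3}$, if $H$ is sufficiently large and $m,d\ge H^{\log H}$.*

Taking $m=d$ and $H=\lfloor2^{\sqrt{\log d}}\rfloor$ in (b) gives the second row of the table. The next result applies when the random pairs are disclosed.

**Theorem 2.** *Let $\max(2^{16},\log^2d)\le m\le2^{d^{1/4}}$ and $H\ge\log m\cdot\log d$. Every $\frac18$-sound planner for $\mathcal M_{H,d,m}$ has query cost at least $\frac1{40}\,d^{(\log m)/128}$ on some MDP in the class, even if it is given the set of random pairs in advance.*

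In each hard family, all MDPs have the same deterministic transitions, and $\log(|\mathcal S||\mathcal A|)=O(H)$.

### 4.1 Proof: Main ideas

The hard MDPs are indexed by a secret $x$ in a set $X$ of size $N\ge5$. A **kernel** on a finite set is a function $K$ with $K(x,x)=1$ and $K(b,x)\in[0,\frac14]$ for $b\ne x$. Write
$$K^\circ(b,x)=K(b,x)-\mathbb I\{b=x\}.$$
A kernel lets a maximization look up any small function of the secret:
$$\max_b\,\{g(b)+K(b,x)\}=1+g(x)\qquad\text{for every }g\text{ with values in }[0,\tfrac12].\tag{1}$$

Each MDP consists of a *funnel*, which scales the values down, followed by a *tail*, which must produce the values $K^\circ(b,x)$ without revealing $x$.

Let $\mathcal F$ be a linear space of functions on $X$ that contains the constants and all functions $K(b,\cdot)$. A **tail of length $H_1$** for $(K,\mathcal F)$ provides, for each $\lambda\in(0,1/N]$, a family $(B_x)_{x\in X}$ of $H_1$-horizon MDPs. They have common deterministic transitions, their first stage is $X$, and they satisfy the following conditions.

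- **(T1)** In $B_x$, the optimal value of $b\in X$ is $c+\lambda K^\circ(b,x)$, where $c$ does not depend on $b$ or $x$.
- **(T2)** The optimal action-value of each pair, as a function of $x$, belongs to $\mathcal F$.
- **(T3)** Each pair has a reference reward distribution that is within total variation distance $2\lambda$ of its reward distribution in every $B_x$.

**Lemma 3.** *Suppose that $\dim\mathcal F\le d$, that $(K,\mathcal F)$ has a tail of length $H_1$ with at most $m$ random pairs in each $B_x$, and that $H\ge H_1+\log N+1$. Then every $\frac18$-sound planner for $\mathcal M_{H,d,m}$ with a plain simulator has query cost at least $N/40$ on some MDP. If the set of random pairs does not depend on $x$, this remains true when that set is disclosed.*

*Proof.* Let $H_0=H-H_1$, $\lambda_h=2^{1-h}$ and $\lambda=\lambda_{H_0}\le1/N$. We define an MDP $M_x$. Its first stage has a single state $\bot$, and its stages $2,\dots,H_0+1$ are copies of $X$. At stage $h\le H_0$, action $b\in X$ in state $a$ leads to state $b$ and pays the deterministic reward
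$$\lambda_h\big(2K^\circ(a,b)+\mathbb I\{b=x\}\big)\in[0,1],$$
where $K^\circ(\bot,\cdot)=0$. From stage $H_0+1$ on, $M_x$ is $B_x$.

We claim that $v^\star_{h+1}(b)=c_h+\lambda_hK^\circ(b,x)$ for constants $c_h$. For $h=H_0$ this is (T1). If it holds for $h$, then
$$q_h^\star(a,b)=c_h+\lambda_h\big(2K^\circ(a,b)+K(b,x)\big).\tag{2}$$
By (1), $v_h^\star(a)=c_h+\lambda_h+2\lambda_hK^\circ(a,x)$, which is the claim for $h-1$.

By (2) and (T2), every optimal action-value lies in $\mathcal F$ as a function of $x$. Fix functions $e_1,\dots,e_d$ spanning $\mathcal F$, and let $\varphi(z)$ be a coefficient vector of the function belonging to $z$. These features do not depend on $x$, and they realize $q^\star$ with $\theta^\star=(e_i(x))_i$. Hence $M_x\in\mathcal M_{H,d,m}$.

By (2), every action other than $x$ has gap at least $3/4$ at $\bot$. A sound planner called at $\bot$ therefore returns $x$ with probability at least $5/6$. Suppose its cost is at most $Q$ on every $M_x$, and let $n=\lfloor4Q\rfloor$. By Markov's inequality, it returns $x$ within $n$ queries with probability at least $1/2$.

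Consider a reference simulator that omits the indicator from the funnel rewards and uses the distributions of (T3) in the tail. Draw $x$ uniformly and independently of the reference run, and couple this run with the run on $M_x$, query by query. The probability that the reference run, within $n$ queries, uses action $x$ in the funnel or returns $x$ is at most $(n+1)/N$. The probability that the coupling fails at a tail query is at most $2\lambda n\le2n/N$. If neither event occurs, the planner does not return $x$ within $n$ queries on $M_x$.

Thus $1/2\le(3n+1)/N$, and $Q\ge(N-2)/24\ge N/40$. Disclosing a set that does not depend on $x$ leaves the argument unchanged. ∎

The obvious tail gives each $b$ its own Bernoulli reward with mean $\lambda K^\circ(b,x)$, and so uses up to $N$ random pairs. The rest of the section builds tails with far fewer.

### 4.2 Tails from views of the secret

A **view** is a map $u$ defined on $X$. A **code** for $u$ is a list of maps $\beta_1,\dots,\beta_{3\kappa}$ on $X$, called blocks, such that
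$$\operatorname{agr}(a,x):=|\{i:\beta_i(a)=\beta_i(x)\}|$$
equals $3\kappa$ if $u(a)=u(x)$ and is at most $\kappa$ otherwise. A code defines a kernel on $u(X)$:
$$K_u(u(a),u(x))=\frac{(\kappa-\operatorname{agr}(a,x))^2}{4\kappa^2},\qquad K_u^\circ(u(a),u(x))=\frac{(\kappa-\operatorname{agr}(a,x))_+^2}{4\kappa^2}.\tag{3}$$
This choice has two useful properties. The kernel $K_u$ has low rank, because it is quadratic in the agreement. Also, $K_u^\circ$ is nonincreasing in the agreement, so it can be bounded from below by certifying only that certain blocks *differ*.

A family $\mathcal U$ of views **resolves** a coded view $u$ if for all $a,x\in X$ there is $u'\in\mathcal U$ such that, for all $x'\in X$ and all $i$,
$$u'(x')=u'(x)\ \text{ and }\ \beta_i(x)\ne\beta_i(a)\quad\Longrightarrow\quad\beta_i(x')\ne\beta_i(a).$$

**Lemma 4.** *Let $\mathcal U_0,\dots,\mathcal U_L$ be finite families of views, where $L\ge1$ and $\mathcal U_L$ consists of one injective view. Suppose that:*

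- *each view in $\mathcal U_0$ takes at most $B$ values;*
- *for $s\ge1$, each view in $\mathcal U_s$ has a code with at most $\ell$ blocks, each taking at most $B$ values, and is resolved by $\mathcal U_{s-1}$.*

*Let $m_0=\sum_{s<L}|\mathcal U_s|$. Then the kernel of the injective view has a tail of length $2L$ with at most $m_0$ random pairs in each $B_x$ and with $\dim\mathcal F\le(m_0+1)\ell^2B^2$.*

*Proof.* Give each $u\in\mathcal U_0$ the identity kernel, so that $K_u^\circ=0$. For $s\ge1$, $u\in\mathcal U_s$, $y\in u(X)$, $u'\in\mathcal U_{s-1}$ and $y'\in u'(X)$, put
$$g(u,y;u',y')=\min\{K_u^\circ(y,u(x')):u'(x')=y'\}\in[0,\tfrac14].$$
We claim that for every $x$,
$$\max_{u'\in\mathcal U_{s-1}}g(u,y;u',u'(x))=K_u^\circ(y,u(x)).\tag{4}$$
Taking $x'=x$ in the minimum gives "$\le$". For the converse, write $y=u(a)$ and let $u'$ be the view that the definition of resolving provides for $(a,x)$. Every $x'$ with $u'(x')=u'(x)$ has $\operatorname{agr}(a,x')\le\operatorname{agr}(a,x)$. By (3), the minimum is attained at $x$.

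The tail has a *choice state* $(s,u,y)$ for each $u\in\mathcal U_s$ and $y\in u(X)$. Those with $s=L$ form the first stage, and those with $s=0$ are terminal. For $s\ge1$, the actions at $(s,u,y)$ are the pairs $(u',y')$ as above. Such an action pays $\lambda g(u,y;u',y')$ and leads to a *coin state* $[s-1,u',y']$. A coin state has a single action. It pays a Bernoulli reward with mean $\lambda\,\mathbb I\{u'(x)=y'\}$ and leads to the choice state $(s-1,u',y')$.

For each view below the top level, only one coin state has nonzero mean. So $B_x$ has $m_0$ random pairs. Condition (T3) holds with reference reward zero at the coin states, since the other rewards do not depend on $x$.

We show by induction on $s$ that $(s,u,y)$ has value $\lambda(s+K_u^\circ(y,u(x)))$. This holds for $s=0$. If it holds for $s-1$, then the coin state $[s-1,u',y']$ has value
$$\lambda\big(s-1+K_{u'}(y',u'(x))\big).$$
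Adding $\lambda g(u,y;u',y')$ and maximizing over $y'$ gives $\lambda(s+g(u,y;u',u'(x)))$ by (1). Maximizing over $u'$ and using (4) completes the induction. The case $s=L$ is (T1).

Every action-value is therefore a constant plus a function $\lambda K_{u'}(y',u'(x))$. For a coded view, all such functions lie in the span of the at most $\ell^2B^2$ indicators $\mathbb I\{\beta_i(x)=\alpha,\ \beta_j(x)=\alpha'\}$. For a view in $\mathcal U_0$, the at most $B$ indicators of its values suffice. Let $\mathcal F$ be the span of these indicators over all $m_0+1$ views. It contains the constants and the rows of the top kernel, and (T2) holds. ∎

### 4.3 Proving Theorem 1(a)

To keep the number of views small, we make one family resolve *all* views of the level above it. We do so by alternating between the two variables of a polynomial.

Let $L\ge1$ be the largest integer with $6L2^L\le m$, and let $k=2^L$. Maximality gives $m<12k(L+1)\le12k\log m$. Also,
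$$d^{1/(4k)}\ge2^{m/k}\ge k^6\ge6k^2.$$
By Bertrand's postulate there is a prime $F\in[\frac12d^{1/(4k)},d^{1/(4k)}]$. It satisfies $F\ge3k^2$ and $F\ge d^{1/(8k)}$. Let $X$ be the set of polynomials $x(Y,Z)$ over $\mathbb F_F$ of degree less than $k$ in each variable. Then
$$d^{k/8}\le N=F^{k^2}\le d^{k/4}.$$

**Views.** For each $s<L$, fix $6k$ disjoint subsets of $\mathbb F_F$ of size $2^s$. They exist because $F\ge3k^2$. For $s=L$, fix one subset of size $k$. A set $S$ at level $s$ defines the view
$$u(x)=(x(\alpha,Z))_{\alpha\in S}\quad\text{if $s$ is even},\qquad u(x)=(x(Y,\alpha))_{\alpha\in S}\quad\text{if $s$ is odd}.$$
The top view is injective, and each view at level $0$ takes $F^k$ values.

**Codes.** Let $s\ge1$ and $\kappa=2^s$. We treat even $s$; for odd $s$, exchange the variables. Let $x^S$ be the polynomial of $Y$-degree less than $\kappa$ that agrees with $x$ whenever $Y\in S$. Define
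$$\beta_i(x)=x^S(i,Z),\qquad i\in[3\kappa].$$
Each block is determined by $u(x)$ and takes at most $F^k$ values. If $u(a)\ne u(x)$, then $x^S-a^S$ is nonzero and has $Y$-degree less than $\kappa$. So fewer than $\kappa$ blocks agree.

**Resolution.** Fix $a$ and $x$. A nonzero difference $\beta_i(x)-\beta_i(a)$ is a polynomial in $Z$ with fewer than $k$ roots. The sets at level $s-1$ are disjoint and have size $\kappa/2$, so it vanishes identically on fewer than $2k/\kappa$ of them. There are at most $3\kappa$ such differences and $6k$ sets. Hence there is a set $S'$ at level $s-1$ on which none of the nonzero differences vanishes identically.

Let $u'$ be the view of $S'$. Interpolation in $Y$ commutes with evaluation in $Z$. So $u'(x')=u'(x)$ implies that $\beta_i(x')$ and $\beta_i(x)$ coincide on $S'$. Consequently $\beta_i(x')\ne\beta_i(a)$ whenever $\beta_i(x)\ne\beta_i(a)$.

Lemma 4 now gives a tail with $6kL\le m$ random pairs and
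$$\dim\mathcal F\le(6kL+1)\,9k^2F^{2k}\le6F^{2k+2}\le F^{4k}\le d.$$
Since $2L+\log N+1\le m\log d\le H$, Lemma 3 applies. The bound follows from $N\ge d^{k/8}\ge d^{m/(96\log m)}$. ∎

### 4.4 Proving Theorem 1(b)

Here we use much smaller blocks, at the price of more views. Let $L$ be the largest integer with $(L+2)2^L+2L+1\le H$. Choose a prime $F\in[2^{L+1},2^{L+2}]$ and let $X=\mathbb F_F^{2^L}$. Then $2L+\log N+1\le H$. For large $H$, maximality of $L$ gives $\log N\ge(L+1)2^L\ge H/3$.

The views at level $s$ are linear maps $u:X\to\mathbb F_F^{2^s}$, starting with the identity at level $L$. For $s\ge1$ and $\kappa=2^{s-1}$, read $u(x)$ as the coefficients of two polynomials $f_x,g_x$ of degree less than $\kappa$. The blocks
$$\beta_i(x)=(f_x(i),g_x(i)),\qquad i\in[3\kappa],$$
form a code for $u$. The *children* of $u$ are the views $x\mapsto f_x+jg_x$ for $j=0,\dots,3\kappa$. Let $\mathcal U_{s-1}$ consist of the children of all views in $\mathcal U_s$.

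Fix $a$ and $x$. If $\beta_i(x)\ne\beta_i(a)$, then at most one $j$ satisfies
$$(f_x+jg_x)(i)=(f_a+jg_a)(i).$$
There are $3\kappa+1$ choices of $j$, so one of them violates this equation at every differing block. Any $x'$ that agrees with $x$ under the corresponding child violates the same equations. It therefore differs from $a$ on all these blocks, and so $\mathcal U_{s-1}$ resolves $u$.

A view at level $s$ has at most $2^{s+1}$ children, so $m_0\le L\,2^{L(L+3)/2}$. Apply Lemma 4 with $B=F^2$ and $\ell=3\cdot2^{L-1}$. Both $m_0$ and $\dim\mathcal F$ are at most $2^{L^2/2+O(L)}$. Since $L\le\log H$, this is at most $H^{\log H}$ for large $H$. Lemma 3 completes the proof. ∎

### 4.5 Proving Theorem 2

In the tails above, the secret is encoded in the locations of the random pairs. We now fix the locations and encode the secret in the means.

Let $\kappa=\lfloor(\log m)/16\rfloor\ge1$ and $\ell=3\kappa$. The hypotheses imply $d\ge2^{16}$. A prime $F\in[\frac12d^{1/4},d^{1/4}]$ therefore satisfies $F\ge d^{1/8}$, and also $F\ge\ell$. Let $X$ be the set of univariate polynomials over $\mathbb F_F$ of degree at most $\kappa$. Then
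$$N=F^{\kappa+1}\ge d^{(\log m)/128}.$$
The blocks $\beta_i(x)=x(i)$, $i\in[\ell]$, form a code for the identity view. Let $K$ be its kernel (3). Let $\mathcal F$ be the span of the indicators $\mathbb I\{x(i)=\alpha,\ x(j)=\alpha'\}$, so that $\dim\mathcal F\le\ell^2F^2\le d$.

For a coloring $\chi:[\ell]\times\mathbb F_F\to\{0,1\}$, put $n_\chi(x)=\sum_i\chi(i,x(i))$. Then
$$\ell+n_\chi(x)-n_\chi(b)=\sum_i\big(1+\chi(i,x(i))-\chi(i,b(i))\big)\ge\operatorname{agr}(b,x).$$
Equality holds if $\chi(i,x(i))=0$ and $\chi(i,b(i))=1$ wherever $x(i)\ne b(i)$. A uniformly random coloring has this property with probability at least $4^{-\ell}=64^{-\kappa}$. By a union bound over $(b,x)$, there is a family $\mathcal C$ of at most $\lceil2\cdot64^\kappa\ln N\rceil$ colorings such that
$$\operatorname{agr}(b,x)=\min_{\chi\in\mathcal C}\{\ell+n_\chi(x)-n_\chi(b)\}\qquad\text{for all }b,x.$$

For integers $t\ge0$ we have $(\kappa-t)_+^2=\max_{y\in\{0,\dots,\kappa\}}\{2y(\kappa-t)-y^2\}$. For $j=(\chi,y)\in\mathcal C\times\{0,\dots,\kappa\}$, define
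$$\psi_j(x)=\frac{2y(\ell-n_\chi(x))}{4\kappa^2}\in[0,\tfrac32],\qquad A_j(b)=3+\frac{2y(n_\chi(b)-5\kappa)-y^2}{4\kappa^2}\in[0,3].$$
The last two identities give
$$\max_j\{A_j(b)+\psi_j(x)\}=3+K^\circ(b,x).\tag{5}$$

The tail has two stages. In state $b$, action $j$ pays $\lambda A_j(b)$ and leads to state $j$. The single action there pays a Bernoulli reward with mean $\frac12+\lambda\psi_j(x)\in[\frac12,\frac45]$. Condition (T1) follows from (5), and (T2) holds because $\psi_j\in\mathcal F$. Condition (T3) holds with fair coins as the reference.

The random pairs are the same for every $x$. Their number is at most
$$3(\kappa+1)^264^\kappa\ln F\le256^\kappa\log d\le\sqrt m\cdot\sqrt m=m.$$
Finally, $\log N+3\le\log m\cdot\log d\le H$, so Lemma 3 applies. ∎

## 5 Upper bounds

We now show that the exponent in Theorem 2 is optimal up to a constant factor, and the exponent in Theorem 1(a) up to a factor $O(\log^2m)$.

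**Theorem 5.** *Let $d\ge2$ and $\delta\in(0,1]$. With a flagging simulator, there is a $\delta$-sound planner for $\mathcal M_{H,d,m}$ with query cost at most*
$$Q=d^{O(\log(m+2))}\,\mathrm{poly}\big(H,\,1/\delta,\,\log(|\mathcal S||\mathcal A|)\big).$$
*With a plain simulator, there is one with query cost at most $Q^{m+1}$.*

The planner maintains a distribution over candidate parameters. Either some query is certain to refute a noticeable fraction of them or to expose a random pair, or each remaining Bellman equation can be satisfied by almost all of them. The difficulty in the second case is that each candidate might violate exactly the equations along its own greedy path, as happens in the funnel. We show that this cannot happen when there are few random pairs.

### 5.1 Rare violations of the Bellman equations

In this subsection, $\mu$ is a finitely supported probability distribution on $\mathbb R^d$, $p\in(0,1]$, and $M$ is a positive integer. Put
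$$D=1+\lfloor\log d\rfloor,\qquad\Lambda=(5M)^D,$$
and note that $\Lambda\ge2M(d+1)$.

**Lemma 6.** *Let $\psi_1,\dots,\psi_M$ and $(f_z)_{z\in Z}$ be finitely many linear functions on $\mathbb R^d$. Let $G\subseteq\operatorname{supp}\mu$ and $e>0$. Suppose that each $z$ has coefficients $A_j(z)\in\mathbb R\cup\{-\infty\}$, not all infinite, with*
$$\mu\{\theta\in G:f_z(\theta)\ne\max_j(A_j(z)+\psi_j(\theta))\}\le e.$$
*Then there is $G'\subseteq G$ with $\mu(G\setminus G')\le\Lambda^{3/2}\sqrt e$ and the following property. For every $w:Z\to\mathbb R\cup\{-\infty\}$ that is not identically $-\infty$, and all sets $(E_z)_{z\in Z}$ of measure at most $p$,*
$$\mu\{\theta\in G':\ \theta\in E_z\text{ for every maximizer }z\text{ of }w(z)+f_z(\theta)\}\le\Lambda\sqrt p.\tag{6}$$

*Proof.* For $R\subseteq Z$ and $C\subseteq G$, let $\rho(R,C)\le d$ be the rank of the evaluation pairing between
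$$\operatorname{span}\{f_z-f_{z'}:z,z'\in R\}\quad\text{and}\quad\operatorname{span}\{\theta-\theta':\theta,\theta'\in C\}.$$
Rank zero means that the functions indexed by $R$ differ by constants on $C$. If $R'\subseteq R$, $C'\subseteq C$ and $\rho(R',C')=0$, then
$$\rho(R',C)+\rho(R,C')\le\rho(R,C).\tag{7}$$
Indeed, after factoring out the null spaces of the pairing for $(R,C)$, the terms on the left are the dimensions of two mutually orthogonal subspaces.

*Step 1: large rectangles of rank zero.* Let $\tau=2M(d+1)e\le\Lambda e$, and suppose $\mu(C)\ge\tau$. We find a partition $R_1,\dots,R_M$ of $R$ and sets $C_j\subseteq C$ with
$$\mu(C_j)\ge\mu(C)/(2M),\qquad\rho(R_j,C_j)=0.$$

We use a max-plus form of the centerpoint theorem, which we prove directly. The continuous function
$$\Phi(c)=\mathbb E_\mu\Big[\max_j(\psi_j(\theta)-c_j)\,\Big|\,C\Big]+\frac1M\sum_jc_j$$
is unchanged when a constant is added to all $c_j$, and it tends to infinity along the hyperplane $\sum_jc_j=0$. So it has a minimizer $c$. Let $C_j^0$ be the set of $\theta\in C$ at which $j$ attains the maximum, with ties allowed. Lowering $c_j$ by a small $t>0$ changes $\Phi$ by $t(\mu(C_j^0\mid C)-1/M)$. Hence $\mu(C_j^0)\ge\mu(C)/M$.

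Assign each $z\in R$ to a part $R_j$ for which $j$ maximizes $A_j(z)+c_j$. On $R_j\times C_j^0$, the index $j$ maximizes both $A_i(z)+c_i$ and $\psi_i(\theta)-c_i$, and therefore their sum. So for $z\in R_j$, the affine function $f_z-\psi_j-A_j(z)$ vanishes on $C_j^0$ outside a set of measure at most $e$. At most $d+1$ of these functions span all of them. Removing their exceptional sets from $C_j^0$ costs at most $(d+1)e\le\mu(C)/(2M)$ and leaves the required set $C_j$.

*Step 2: halving the rank.* We build a tree of rectangles with root $(Z,G)$. To split a node $(R,C)$ of rank $\rho$, start with $C^*=C$ and repeat the following.

- If $\mu(C^*)<\tau$, discard $C^*$ and stop.
- Otherwise apply Step 1 to $(R,C^*)$. If $\rho(R,C_j)\le\rho/2$ for some $j$, make $(R,C_j)$ a child and remove $C_j$ from $C^*$.
- If there is no such $j$, make every $(R_j,C^*)$ a child and stop. By (7), these children have rank at most $\rho/2$.

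Each removal multiplies $\mu(C^*)$ by at most $1-1/(2M)$. The children $(R',C')$ therefore satisfy
$$\sum\sqrt{\mu(C')}\le\sqrt{\mu(C)}\Big(M+\sum_{i\ge0}\big(1-\tfrac1{2M}\big)^{i/2}\Big)\le5M\sqrt{\mu(C)}.$$
Stop at depth $D$. The leaves have rank zero, and their values of $\sqrt{\mu(C)}$ sum to at most $\Lambda$.

An internal node discards measure at most $\sqrt{\tau\mu(C)}$. The total discarded measure is thus at most $\sqrt\tau\sum_{i<D}(5M)^i\le\Lambda^{3/2}\sqrt e$. Let $G'$ consist of the points that are discarded at no node. The leaves cover $Z\times G'$.

*Step 3: maximizers.* Fix $w$. In a leaf $(R,C)$, a single $z_{R,C}\in R$ maximizes $w(z)+f_z(\theta)$ over $R$ for all $\theta\in C$, because the rank is zero. Given $\theta\in G'$, take a maximizer $z$ over $Z$ and a leaf containing $(z,\theta)$. Then $z_{R,C}$ is also a maximizer over $Z$. The set in (6) is therefore covered by the sets $C\cap E_{z_{R,C}}$. Their measures sum to at most $\sum\sqrt{p\,\mu(C)}\le\Lambda\sqrt p$. ∎

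The set $G'$ does not depend on $w$. This is what keeps the losses from multiplying across stages in the next result.

**Proposition 7.** *Let $Z_1,\dots,Z_{H+1}$ be disjoint finite sets with $|Z_{H+1}|\le M$, and let each element $z$ carry a linear function $f_z$ on $\mathbb R^d$. Suppose each $z\in Z_h$, $h\le H$, has a reward $r_z\in\mathbb R$ and a nonempty successor set $Y_z\subseteq Z_{h+1}$ such that*
$$E_z=\{\theta:f_z(\theta)\ne r_z+\max_{z'\in Y_z}f_{z'}(\theta)\}$$
*has measure at most $p$. Define $\bar f_z=f_z$ on $Z_{H+1}$, and $\bar f_z=r_z+\max_{z'\in Y_z}\bar f_{z'}$ elsewhere. Then for every $h$ and every nonempty $Y\subseteq Z_h$,*
$$\mu\{\max_{z\in Y}f_z\ne\max_{z\in Y}\bar f_z\}\le6H^2\Lambda^2p^{1/4}.$$

*Proof.* Each $\bar f_z$ has the form $\max_j(A_j(z)+\psi_j)$. Here the $\psi_j$ are the functions of the last layer, repeated if necessary, and $A_j(z)$ is the largest reward of a path from $z$ to the $j$-th of them.

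Put $e=3H\Lambda\sqrt p$ and $G_{H+2}=\operatorname{supp}\mu$. For $h=H+1,\dots,1$, we obtain $G_h$ by applying Lemma 6 to $(Z_h,G_{h+1})$, and we prove
$$\mu\{\theta\in G_h:\max_Yf_z(\theta)\ne\max_Y\bar f_z(\theta)\}\le2H\Lambda\sqrt p\qquad\text{for all nonempty }Y\subseteq Z_h.\tag{8}$$
The hypothesis of the lemma is trivial for $h=H+1$. For $z\in Z_h$ with $h\le H$, use (8) at layer $h+1$ with $Y=Y_z$. It shows that $f_z\ne\bar f_z$ on a subset of $G_{h+1}$ of measure at most $p+2H\Lambda\sqrt p\le e$, as the lemma requires.

To prove (8), fix $Y$. For $t\ge h$ and $z\in Z_t$, let $w_t(z)$ be the largest reward collected before $z$ on a path from $Y$ to $z$, or $-\infty$ if there is no such path. Let
$$W_t=\max_{z\in Z_t}(w_t(z)+f_z).$$
Then $W_h=\max_Yf_z$ and $W_{H+1}=\max_Y\bar f_z$. There are two ways for consecutive terms to differ.

- If $W_t(\theta)>W_{t+1}(\theta)$, then $\theta\in E_z$ for every maximizer $z$ in $W_t(\theta)$.
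- If $W_t(\theta)<W_{t+1}(\theta)$, then $\theta\in E_{\operatorname{par}(z')}$ for every maximizer $z'$ in $W_{t+1}(\theta)$. Here $\operatorname{par}(z')$ is the predecessor of $z'$ on a fixed path attaining $w_{t+1}(z')$.

Since $G_h\subseteq G_t\subseteq G_{t+1}$, inequality (6) bounds the measure of each event within $G_h$ by $\Lambda\sqrt p$. Summing over $t$ proves (8).

Finally, the complement of $G_h$ has measure at most $(H+1)\Lambda^{3/2}\sqrt e$. Adding this to (8) gives the claim. ∎

### 5.2 The planner

Write $q_\theta(z)=\langle\varphi(z),\theta\rangle$ and $v_\theta(s)=\max_aq_\theta(s,a)$, with $v_\theta=0$ on $\mathcal S_{H+1}$. Let $\Theta=\{\theta:0\le q_\theta\le H\}$, which contains $\theta^\star$. Set
$$M=m+1,\qquad\varepsilon=\frac{\delta}{32H^3},\qquad\eta=\frac{\varepsilon}{2M},\qquad p=\Big(\frac{\eta}{6H^2\Lambda^2}\Big)^4.$$

**Lemma 8.** *Let $\mu$ be finitely supported on $\Theta$, and let $J$ be a set of at most $m$ pairs. Suppose that:*

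- *each $j\in J$ has an outcome distribution, with expectation $\hat{\mathbb E}_j$, such that $|q_\theta(j)-\hat{\mathbb E}_j[R+v_\theta(S')]|\le\varepsilon$ on $\operatorname{supp}\mu$;*
- *each $z\notin J$ has an outcome $(r_z,s_z)$ such that $\mu\{q_\theta(z)\ne r_z+v_\theta(s_z)\}\le p$.*

*Then every nonterminal state $s$ satisfies $\mathbb E_\mu v_\theta(s)-\max_a\mathbb E_\mu q_\theta(s,a)\le4H\varepsilon$.*

*Proof.* We apply Proposition 7 with $f_z(\theta)=q_\theta(z)$. Layer $h$ contains the pairs of stage $h$ and a copy of every $j\in J$ from an earlier stage. The last layer also contains one element carrying the zero function. An element of $J$, or a copy of it, has reward zero and its own next copy as its only successor. A pair $z\notin J$ has reward $r_z$ and successors $\{s_z\}\times\mathcal A$, or the zero element if $s_z$ is terminal.

Write $\bar f_s=\max_a\bar f_{(s,a)}$, with $\bar f_s=0$ at terminal states. All these functions take values in $[0,2H]$ on $\Theta$. Proposition 7 gives
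$$\mathbb E_\mu|q_\theta(z)-\bar f_z(\theta)|\le2H\eta,\qquad\mathbb E_\mu|v_\theta(s)-\bar f_s(\theta)|\le2H\eta.$$

Let $q_0,v_0$ be the optimal values of the MDP with the outcomes given in the statement. For fixed $\theta\in\operatorname{supp}\mu$, the numbers $\bar f_z(\theta)$ satisfy its Bellman equations exactly outside $J$. At $j\in J$ the error is at most $\varepsilon+\xi_j(\theta)$, where
$$\xi_j(\theta)=\hat{\mathbb E}_j|v_\theta(S')-\bar f_{S'}(\theta)|,\qquad\mathbb E_\mu\xi_j\le2H\eta.$$
Backward induction gives $|\bar f_z(\theta)-q_0(z)|\le H\varepsilon+\sum_j\xi_j(\theta)$ for all $z$. Hence both $\mathbb E_\mu|q_\theta(z)-q_0(z)|$ and $\mathbb E_\mu|v_\theta(s)-v_0(s)|$ are at most $H\varepsilon+2MH\eta=2H\varepsilon$. Choosing $a$ greedy for $q_0$ proves the lemma. ∎

Given $s_{\rm in}$, partition $\Theta$ into *cells*. Two parameters in the same cell must have:

1. the same *level* $\varepsilon\lfloor v_\theta(s_{\rm in})/\varepsilon\rfloor$;
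2. action-values within $\varepsilon$ of each other at every pair;
3. the same greedy policy, with ties broken in a fixed order.

By the volume bound, the second condition needs at most $(1+4H/\varepsilon)^d$ classes. Since $k$ linear forms on $\mathbb R^d$ have at most $(2k+1)^d$ sign patterns, the third needs at most $(2|\mathcal S||\mathcal A|^2+1)^d$ classes.

A parameter is *live* if it satisfies all constraints imposed so far. The *weight* of a cell is $2^k$, where $k$ is the affine dimension of its live part, and it is zero if that part is empty. The total weight of each level is at most
$$W=\big(2(1+4H/\varepsilon)(2|\mathcal S||\mathcal A|^2+1)\big)^d.$$
Put
$$T=m+1+\big\lceil(1+H/\varepsilon)(1+2p^{-1}\ln W)\big\rceil,\qquad n=\big\lceil2H^4\varepsilon^{-2}\ln(16TH^2/\delta)\big\rceil.$$

**Algorithm 1.** Start with $J=\emptyset$ and repeat the following round. If no parameter is live, stop with an arbitrary policy.

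1. Let $V$ be the highest level that has a live parameter. Choose one live representative from each cell of positive weight at that level. Let $\mu$ be the distribution on these representatives that is proportional to the weights.
2. Suppose some pair $z\notin J$ satisfies $\mu\{q_\theta(z)\ne r+v_\theta(s')\}>p$ for *every* $r\in[0,1]$ and every $s'$ in the next stage. Query $z$.
   - If it is not flagged, impose $q_\theta(z)=r+v_\theta(s')$ for the observed outcome $(r,s')$.
   - If it is flagged, add it to $J$, draw $n$ fresh outcomes, and impose $|q_\theta(z)-\hat{\mathbb E}_z[R+v_\theta(S')]|\le\varepsilon$ for their empirical distribution.
3. If there is no such pair, let $\pi(s)$ maximize $\mathbb E_\mu q_\theta(s,\cdot)$, and simulate $n$ episodes of $\pi$ from $s_{\rm in}$. If their average return is at least $V-12H^2\varepsilon$, stop with $\pi$. Otherwise impose $|\Delta(\theta)|\le\varepsilon$, where $\Delta(\theta)$ is the average over the episodes of
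$$\sum_t\big(q_\theta(S_t,A_t)-R_t-v_\theta(S_{t+1})\big).$$

The planner returns the action that the final policy takes at $s_{\rm in}$.

### 5.3 Proving Theorem 5

**Number of rounds.** There are at most $m$ flagged rounds. In an unflagged round of type 2, representatives of total measure more than $p$ violate the new equation. This equation is affine on each cell, because the greedy policy is fixed there. The live parts of those cells therefore lose a dimension or become empty. So the weight of level $V$ is multiplied by at most $1-p/2$.

In a round of type 3, the hypotheses of Lemma 8 hold. Let $\hat v$ be the average return, and let $\Gamma(\theta)\ge0$ be the episode average of $\sum_t(v_\theta(S_t)-q_\theta(S_t,A_t))$. Telescoping gives
$$\Delta(\theta)=v_\theta(s_{\rm in})-\hat v-\Gamma(\theta).$$
Lemma 8 gives $\mathbb E_\mu\Gamma\le4H^2\varepsilon$, so representatives of measure at least $1/2$ have $\Gamma\le8H^2\varepsilon$. If the algorithm does not stop, they have $\Delta>4H^2\varepsilon$. Since $\Delta$ varies by at most $2H\varepsilon$ on a cell, their cells become empty. The weight of level $V$ is then at least halved.

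There are at most $1+H/\varepsilon$ levels, and a nonzero weight is at least one. Hence there are at most $T$ rounds, whatever the simulator returns. Each round uses at most $2nH$ queries. We take $Q=2TnH$, which has the stated form because $\Lambda\le d^{2\log(5M)}$.

**Soundness.** The parameter $\theta^\star$ satisfies every exact constraint. Its Bellman residuals have mean zero. In each round we need at most two empirical averages to be accurate: the residual of $\theta^\star$ and the return. Given the past, each is an average of $n$ independent variables in $[-H^2,H^2]$. By Hoeffding's inequality, all of them are within $\varepsilon$ of their means, except with probability $\delta/(4H^2)$.

On this event $\theta^\star$ stays live, so $V\ge v^\star(s_{\rm in})-\varepsilon$ in every round. The final policy then has value at least $v^\star(s_{\rm in})-14H^2\varepsilon$, and its first action has gap at most $14H^2\varepsilon\le\delta/(2H)$. Gaps never exceed $H$, so the expected gap of the returned action is at most $\delta/H$. Summing over the stages proves $\delta$-soundness.

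**The plain simulator.** In every round of type 2, follow both continuations, allowing at most $m$ flagged rounds on any branch. The bound on the number of rounds did not use the correctness of the flags. There are therefore at most $(T+1)^m$ branches, each using at most $TnH+m$ queries. The branch that always guesses correctly is distributed as a run with a flagging simulator.

Evaluate the final policy of each branch on $(m+1)n$ fresh episodes, and return the first action of the empirically best one. By Hoeffding's inequality, all these estimates are accurate to within $\varepsilon$, except with probability $\delta/(4H^2)$. The expected gap of the returned action is thus at most
$$14H^2\varepsilon+2\varepsilon+H\cdot\frac{\delta}{2H^2}\le\frac\delta H.$$
Since $T\ge2m+1$, each branch uses at most $Q$ queries including its evaluation. The total is at most $(T+1)^mQ\le Q^{m+1}$. ∎

## 6 Discussion

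The exponentially many random rewards in the construction of Weisz et al. (2021) are not needed for a $2^{\Omega(H)}$ lower bound. Quasi-polynomially many suffice, provided that their locations are unknown and the dimension is also quasi-polynomial. On those same MDPs, a flagging simulator reduces the cost to $2^{O(\log^4H)}$ by Theorem 5. One extra bit per query thus gives an exponential saving.

Flags can be simulated when the randomness is conspicuous. If no random pair has an outcome of probability above $1-\nu$, then $O(\nu^{-1}\log(TH/\delta))$ repetitions of a query reveal its flag with sufficient confidence. The MDPs of Theorem 2 have $\nu=1/5$. So in the range of that theorem, the rate $d^{\Theta(\log m)}$ also describes the plain simulator on MDPs with $\nu=1/5$. The larger exponent in Theorem 1(a) is caused by rare events.

Several gaps remain. For the plain simulator and small $m$, the exponent of $d$ lies between $m/\log m$ and $m\log m$, up to constants. For the flagging simulator, we have no matching lower bound when $m=O(\log d)$. Our planner is not computationally efficient, and we do not know whether its dependence on $\log(|\mathcal S||\mathcal A|)$ can be removed. Finally, it is open whether a $2^{\Omega(H)}$ lower bound can hold with both $m$ and $d$ polynomial in $H$.
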